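# A Row-Basis Proof of the Extractability Criterion for Singularly Mixed Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Wang, and Zurada gave rank conditions under which a two-layer linear network, with a free choice of main input, can extract one source, or one mixture of several sources, and remove it from the other outputs. This paper proves both criteria by a single cycle of three short implications. The key step is to choose a basis among the rows of the mixing matrix before deleting any columns. The only linear algebra then needed is the definition of rank and its invariance under row operations. The mixture is noiseless and instantaneous, and the sources are independent, nonconstant, and of zero mean. The mixing matrix may have any size and rank.**

***Index Terms*—Blind extraction, extractability, rank condition, row basis, singular matrix.**

## I. INTRODUCTION

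When a mixing matrix has dependent columns, no linear processing of the observations recovers all the sources. It may still be possible to isolate one source, or to split off one group of sources. Extractability analysis determines when this can be done.

Consider $m$ observations of $n$ sources,

$$x=As, \tag{1}$$

where $A$ is a real $m\times n$ matrix. Throughout, $s_1,\dots,s_n$ are mutually independent with zero means, and none is almost surely zero.

Separation into groups was studied by Cao and Liu [2]. For square singular $A$, Li, Wang, and Zurada [1] introduced a condition on the rows that permits the extraction of one source. They proved that it holds exactly when deleting some column lowers the rank [1, Theorem 1], and they gave a corresponding criterion for groups [1, Theorem 2]. Later papers treat sequential extraction and other ill-conditioned matrices [3], [4], convolutive mixtures [5], and post-nonlinear mixtures [6]. The same algebra appears in the estimability theory of linear models [7] and in decorrelating multiuser detection [8].

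The difficulty in [1] is that a combination of observations which cancels the unwanted sources may cancel the wanted source too. The proof there parametrizes all cancelling combinations, supposes that each one fails, and obtains a contradiction by counting basic solutions of two homogeneous systems. The proof below uses only observations whose rows are linearly independent, so total cancellation cannot occur.

The network, the cancellation in its second layer, and the use of rank invariance for necessity are taken from [1], and all facts needed about them are proved here. Passing to a basis is a standard device. The contribution is to use it at this point and to obtain both criteria from one argument.

Section II describes the network, and Section III contains the proof. Section IV compares it with other arguments, Section V gives an example, and Section VI concludes.

## II. EXTRACTION MODEL

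Fix a set $S$ of $l\ge1$ sources, list them first, and write

$$A=[\,\hat A\ \ \bar A\,],\qquad x=\hat A\hat s+\bar A\bar s,$$

where $\hat s$ consists of the sources in $S$. Row $k$ of $A$ is denoted by $A_k=(\hat A_k,\bar A_k)$. Rank means the dimension of the row space, and an empty matrix has rank zero.

The network has a main index $i$ and weights $b_k,c_k$ for $k\ne i$. Its outputs are

$$y_i=x_i-\sum_{k\ne i}b_kx_k,\qquad y_k=x_k-c_ky_i\quad(k\ne i). \tag{2}$$

As in [1], any observation may be chosen as the main one. The network *extracts* $S$ if $y_i=u\hat s$ for a row vector $u\ne0$, and every other output is independent of every source in $S$. For $l=1$, the main output is then the source itself up to scale.

Write $y=Gs$. Extraction means exactly that, with row $i$ listed first,

$$G=\begin{bmatrix}u&0\\0&H\end{bmatrix},\qquad u\ne0, \tag{3}$$

for some matrix $H$. Indeed, $E[gs\mid s_j]=g_js_j$ for any row vector $g$, so $gs$ can be independent of $s_j$ only if $g_j=0$. Applying this to the other outputs, and to the zero signal $y_i-u\hat s$, gives (3). Conversely, under (3) the other outputs are functions of $\bar s$, so they are even jointly independent of $\hat s$.

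The displayed formulas were missing from my copy of [1], so (2) and the condition below are restated from its text in the present notation.

## III. EXTRACTABILITY ANALYSIS

*Extractability Condition for $S$:* The rank of $\hat A$ is at most one, and there are an index $i$ and constants $b_k$ such that

$$A_i-\sum_{k\ne i}b_kA_k=(u,0),\qquad u\ne0. \tag{4}$$

For $l=1$ the rank requirement is automatic, and (4) says that some row agrees with a combination of the other rows everywhere except in the selected column. The extractability condition of [1] is that this holds for some column.

*Lemma:* If the extractability condition holds for $S$ with index $i$, then network (2), with main index $i$ and suitable weights, extracts $S$.

*Proof:* The row space of $\hat A$ has dimension at most one and contains $u\ne0$. Hence $\hat A_k=c_ku$ for some constants $c_k$. With these $c_k$ and the $b_k$ of (4), the outputs are $y_i=u\hat s$ and $y_k=\bar A_k\bar s$ for $k\ne i$. ∎

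*Theorem:* For every $A$ and every nonempty $S$, the following statements are equivalent.

(a) $\operatorname{rank}\hat A=1$ and $\operatorname{rank}\bar A<\operatorname{rank}A$.

(b) The extractability condition holds for $S$.

(c) Network (2) extracts $S$ for some main index and some weights.

When they hold, $\operatorname{rank}\bar A=\operatorname{rank}A-1$.

*Proof:* *Sufficiency, (a) ⇒ (b) ⇒ (c):* Choose $r=\operatorname{rank}A$ linearly independent rows of $A$. Since $\operatorname{rank}\bar A<r$, one of the corresponding $r$ rows of $\bar A$ is a combination of the other $r-1$, say $\bar A_i=\sum_k b_k\bar A_k$ (an empty sum is zero). Then $A_i-\sum_k b_kA_k$ has the form $(u,0)$, and it is nonzero because the chosen rows are independent. This is (4), with $b_k=0$ for the rows not chosen. The Lemma gives (c).

*Necessity, (c) ⇒ (a):* By (2), $G$ arises from $A$ by successively subtracting multiples of rows from other rows. These operations are reversible, so they preserve the row space of the matrix and of each column block. The ranks can therefore be read from (3):

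$$\operatorname{rank}\hat A=1,\qquad \operatorname{rank}\bar A=\operatorname{rank}H,\qquad \operatorname{rank}A=1+\operatorname{rank}H.$$

This gives (a) and the last assertion. ∎

Letting $S$ range over all sets of $l$ sources, the equivalence of (a) and (c) is Theorem 2 of [1]. The case $l=1$ gives Theorem 1 and Corollary 1 of [1], as follows.

*Corollary:* For each $j$, the following statements are equivalent: deleting column $j$ lowers the rank of $A$; the extractability condition holds for $\{s_j\}$; network (2) can extract $s_j$.

*Proof:* A column whose deletion lowers the rank is nonzero, and so has rank one. Apply the Theorem with $S=\{s_j\}$. ∎

This completes the proof of both criteria. The next two remarks recover further information contained in the discussion in [1].

*Remark 1 (sources in the extracted mixture):* Suppose that (a)–(c) hold. The vector $u$ spans the row space of $\hat A$, so $u_j\ne0$ exactly when column $j$ of $\hat A$ is nonzero. Thus all $l$ sources occur in $y_i$ if and only if each reaches at least one sensor. Moreover, every linear combination of the observations contains $\hat s$ only through a multiple of $u\hat s$. Hence, if $l\ge2$ and $\hat A$ has no zero column, no source in $S$ can be isolated linearly.

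*Remark 2 (choice of the main input):* Under (a), an index $p$ can be the main index if and only if $\bar A_p$ is a combination of the other rows of $\bar A$. Necessity follows from (2) and (3).

For the converse, take a row vector $z$ with $z_p=1$ and $z\bar A=0$. If $zA\ne0$, then (4) holds with index $p$. Otherwise, use (b) to choose $w$ with $wA=(u,0)\ne0$, and set $z'=w+(1-w_p)z$. Then $z'_p=1$ and $z'A=(u,0)$, so (4) again holds with index $p$. In both cases the Lemma applies.

## IV. COMPARISON WITH OTHER PROOFS

The treatment in [1] consists of five arguments: the construction of the weights, and two directions for each of two theorems. Here there are three, because the single-source case needs no separate proof in either direction. The longest argument of [1], the sufficiency part of its Theorem 1, is replaced by the first three sentences of the sufficiency proof above.

The shortest alternatives I know for that step are two textbook arguments.

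1. *Null spaces.* Apply the rank–nullity theorem to $A$ and to $\bar A$, and conclude that $\bar A$ has the larger left null space. Choose a vector in the difference, and rescale it so that one entry equals one. This is a condensed form of the count in [1].
2. *Projection.* Use the equality of row and column rank to find a column of $\hat A$ outside the column space of $\bar A$. Project it onto the orthogonal complement of that space, check that its inner product with the projection is nonzero, and rescale. This is the usual geometric argument for the decorrelator [8].

Both obtain a cancelling vector from an auxiliary theorem and then convert it to the form (4). The row-basis argument needs no null space, column space, or inner product. It uses only that $r$ vectors in a space of dimension less than $r$ are dependent, and the dependence relation supplies the main index and the weights directly. It also shows that the first layer can be restricted to any prescribed $r$ sensors with independent rows, so at most $r-1$ of the $b_k$ need be nonzero.

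The two textbook arguments are already short, so the saving over them is in prerequisites more than in length. I have not examined the proofs in [3]–[6], and I claim no priority over them for so elementary an observation.

## V. ILLUSTRATIVE EXAMPLE

Let $S=\{s_1,s_2\}$ and

$$A=\left[\begin{array}{cc|cc}1&2&1&0\\1&2&0&1\\1&2&1&1\\2&4&1&1\end{array}\right].$$

The ranks of $\hat A$, $\bar A$, and $A$ are 1, 2, and 3, so (a) holds.

An arbitrary relation among the rows of $\bar A$ may be useless. For instance, $\bar A_4=\bar A_1+\bar A_2$ yields only $x_4-x_1-x_2=0$.

The first three rows of $A$ are independent, so a relation confined to those rows must succeed. The relation $\bar A_3=\bar A_1+\bar A_2$ gives

$$y_3=x_3-x_1-x_2=-(s_1+2s_2).$$

The Lemma then gives $c_1=c_2=-1$ and $c_4=-2$, and the remaining outputs are

$$y_1=s_3,\qquad y_2=s_4,\qquad y_4=s_3+s_4.$$

By Remark 1, no further linear processing separates $s_1$ from $s_2$.

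## VI. CONCLUDING REMARKS

Both criteria of [1] rest on one fact: if deleting columns lowers the rank, a row basis becomes dependent, and any such dependence gives a nonzero signal containing only the deleted sources. When the deleted block has rank one, subtracting multiples of this signal removes those sources from every other observation.

Like the original criteria, the Theorem concerns the existence of extracting weights. It makes no assertion about the convergence of a learning rule to them.
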